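\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Point-Form Consistency from One Kernel Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural point-forms compare differential forms on a point cloud through a field of Gram matrices. Trentini et al.\ deduce the consistency of these comparisons from the Berry--Harlim convergence theorem for variable-bandwidth graph Laplacians. In this work, we give a short proof that needs no Laplacian convergence. The Gram field is a ratio of two positive kernel averages, and one elementary estimate for such averages, used twice, shows that it converges to the tangent projection. On compact manifolds this proves the finite-sample, local and global statements, with a smaller failure probability and for bandwidths $n^{-\vartheta}$ with $\vartheta<2/d$ in place of $\vartheta<2/(d+8)$. On noncompact manifolds the original local statement is false, already for the standard Gaussian on $\R^3$. For the default kernel, the same estimate gives a necessary and sufficient condition for it to hold.
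\end{abstract}

\section{Introduction}

A point cloud sampled from a submanifold $\iota:M\hookrightarrow\R^D$ carries information about the tangent spaces of $M$. Trentini et al.~\cite{npf} turn this information into learnable features by pairing ambient differential forms through a discrete \emph{Gram field}. Their main theorem says that the discrete pairings converge to the Riemannian ones. It appears as Informal Theorem~3.1 of \cite{npf}, and formally as Theorem~8 and Corollaries~9--10.

Their proof, like the earlier argument of Jones~\cite{jones}, writes each entry of the Gram field as a combination of three graph Laplacians and applies the theorem of Berry and Harlim~\cite{bh} to each. The difficulty lies in that theorem. A Laplacian divides increments of size $\sqrt\eps$ by $\eps$, so its convergence rests on cancellation. Its proof computes second-order expansions of the kernel operators, controls the empirical degrees to order $\eps^2$, and analyzes the variance of a ratio of correlated sums. It also identifies a drift term, which then drops out of the Gram field.

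We combine the three Laplacians \emph{before} taking a limit. The result is an average of squares with nonnegative weights, in which a small relative error in the weights causes only a small relative error in the answer. The random bandwidths and the random density normalization can therefore be replaced by deterministic ones through a two-sided inequality. What remains is a sum of bounded independent variables.

The ingredients have precedents. The expression of the carr\'e du champ as a local second moment appears in \cite{aw,jl,bamberger}, and Bamberger et al.~\cite{bamberger} prove its population limit for a Gaussian kernel of constant bandwidth. Bias and variance estimates for local covariance matrices are standard in local PCA \cite{sw,malik,le}. Ting, Huang and Jordan~\cite{thj} study local moments of variable-bandwidth walks with nonsmooth kernels. Closest to our use of positivity, Cheng and Wu~\cite{cw} show that a relative bandwidth error costs much less in the global Dirichlet form than in the pointwise Laplacian. Our coordinates are those of the Morse lemma, as in Laplace's method. Beyond calculus, we use only Bernstein's inequality, Borel--Cantelli and the strong law of large numbers.

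\paragraph{Contributions} This paper does three things.
\begin{enumerate}
\item It proves the consistency theorem on compact manifolds from a single lemma, with improved bounds (Appendix~\ref{app:compact}).
\item It shows that the pointwise statement on noncompact manifolds is false without a further hypothesis (Proposition~\ref{prop:gauss}).
\item It identifies that hypothesis, and proves the pointwise statement under it from the same lemma (Appendix~\ref{app:noncompact}).
\end{enumerate}

\section{Background on Gram fields}

Throughout, $M\subset\R^D$ is a smooth embedded $d$-manifold without boundary, $dV$ is its volume measure, and $\Pi_p$ is the orthogonal projection of $\R^D$ onto $T_pM$. The norm $\|\cdot\|$ of a matrix is its largest entry in absolute value.

\paragraph{Inner products of forms} Identify a form $\omega=\sum_I\omega_I\,dx^I\in\Omega^k(\R^D)$ with its vector of coefficients. For a $D\times D$ matrix $G$, let $G^{(k)}$ be the matrix of its $k\times k$ minors. Since $\langle\iota^*dx^a,\iota^*dx^b\rangle_M(p)=(\Pi_p)_{ab}$, the Riemannian inner product is
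\[
\langle\iota^*\omega,\iota^*\eta\rangle_M(p)=\omega(p)^\top\Pi_p^{(k)}\eta(p).
\]

\paragraph{Reduction to degree one} A minor is a signed sum of $k!$ products of $k$ entries, and $\|\Pi_p\|\le1$. Hence $\|G-\Pi_p\|\le1$ implies
\begin{equation}\label{eq:minors}
\big|\omega(p)^\top\big(G^{(k)}-\Pi_p^{(k)}\big)\eta(p)\big|
\le k\,k!\,2^{k-1}\,\|\omega(p)\|_{\ell^1}\|\eta(p)\|_{\ell^1}\,\|G-\Pi_p\|.
\end{equation}
So it is enough to estimate $\Pi_p$.

\section{Point-Forms as Kernel Averages}\label{sec:setup}

We recall the estimator of \cite{npf} and rewrite it. Let $q>0$ be a $C^3$ probability density on $M$, let $p_1,p_2,\dots$ be independent samples from $q$, and put $P=\{p_1,\dots,p_n\}$.

\paragraph{Variable-bandwidth kernels} Fix a positive function $r\in C^3(M)$. The bandwidth $\rho$ may depend on the whole sample. We assume only that
\begin{equation}\label{eq:rho}
|\rho/r-1|\le C_0\eps
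\end{equation}
at the sample points and at the point of evaluation. The standing assumption of \cite{npf} is $\rho=q^\beta+O(\eps)$ with $\beta<0$ and $q$ bounded, which gives \eqref{eq:rho} with $r=q^\beta$. Set
\[
\sigma(x)=\sqrt\eps\,\rho(x),\qquad K(x,y)=h\Big(\frac{|x-y|^2}{\sigma(x)\sigma(y)}\Big).
\]
The \emph{default profile} is $h(u)=e^{-u/4}$. We allow any $h\ge0$ that is a difference of two nonincreasing, exponentially decaying functions on $[0,\infty)$, and whose moments
\[
m_0=\int_{\R^d}h(|z|^2)\,dz,\qquad m_2=\int_{\R^d}z_1^2\,h(|z|^2)\,dz
\]
are positive. This includes $\one_{[0,1]}$ and every nonzero $C^1$ profile that decays exponentially together with its derivative. Remark~\ref{rmk:profile} treats rougher profiles.

\paragraph{Discrete carr\'e du champ} Fix $\alpha\in\R$ and put $q_\eps(x)=\rho(x)^{-d}\sum_jK(x,p_j)$. The Markov kernel and its generator are
\[
\hat K(x,p_j)=\frac{K(x,p_j)\,q_\eps(p_j)^{-\alpha}}{\sum_lK(x,p_l)\,q_\eps(p_l)^{-\alpha}},\qquad
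Lf(x)=\frac{2m_0}{m_2\,\sigma(x)^2}\sum_j\hat K(x,p_j)\big(f(p_j)-f(x)\big).
\]
The factor $2m_0/m_2$ is the usual normalization and equals $1$ for the default profile. Expanding the products gives the exact identity\footnote{The formula for $\Gamma$ printed in \cite{npf} has the opposite sign, which is the one suited to the positive operator $-L$.}
\begin{equation}\label{eq:cdc}
\begin{split}
\Gamma(f,g)(x)&:=\tfrac12\big(L(fg)-fLg-gLf\big)(x)\\
&\phantom{:}=\frac{m_0}{m_2\,\sigma(x)^2}\sum_j\hat K(x,p_j)\big(f(p_j)-f(x)\big)\big(g(p_j)-g(x)\big).
\end{split}
\end{equation}
The Gram field is the matrix $G_P=[\Gamma(x^a,x^b)]_{a,b}$ formed from the coordinate functions. The local inner product, and the global one for weights $\mu$ on $P$, are
\[
\langle\omega,\eta\rangle_P(p)=\omega(p)^\top G_P^{(k)}(p)\,\eta(p),\qquad
\langle\!\langle\omega,\eta\rangle\!\rangle_P=\sum_i\langle\omega,\eta\rangle_P(p_i)\,\mu(p_i).
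\]

\paragraph{Kernel averages} For a function $\phi\ge0$, define
\begin{align*}
S_0[\phi](x)&=\frac1{n\sigma(x)^d}\sum_jK(x,p_j)\,\phi(p_j),\\
S_2[\phi](x)&=\frac1{n\sigma(x)^{d+2}}\sum_jK(x,p_j)\,\phi(p_j)\,(p_j-x)(p_j-x)^\top.
\end{align*}
Both are linear and increasing in $\phi$, the second in the positive semidefinite order. Since $q_\eps$ is a constant multiple of $S_0[1]$, identity \eqref{eq:cdc} becomes
\begin{equation}\label{eq:ratio}
G_P=\frac{m_0}{m_2}\,\frac{S_2[w]}{S_0[w]},\qquad w:=S_0[1]^{-\alpha}.
\end{equation}

\paragraph{Consistency results} The appendices contain formal statements and complete proofs of the following.

\begin{informal}[Continuum Limits]
Let $\eps=n^{-\vartheta}$ with $0<\vartheta<2/d$. Almost surely, as $n\to\infty$:
\begin{enumerate}
\item \emph{(Local)} If $M$ is compact, then $\langle\omega,\eta\rangle_P\to\langle\iota^*\omega,\iota^*\eta\rangle_M$ at any given $p\in M$ and uniformly on $P$. The error is $O\big(\eps+\sqrt{\log n/(n\eps^{d/2})}\big)$.
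\item \emph{(Global)} If $M$ is compact, then $\langle\!\langle\omega,\eta\rangle\!\rangle_P$ converges to the $L^2$ inner product of $\iota^*\omega$ and $\iota^*\eta$. The limiting measure is $q\,dV$ for uniform weights and $dV$ for density-corrected weights.
\item \emph{(Noncompact)} For arbitrary $M$, $\alpha\ge0$ and the default profile, the local limit at $p$ holds for all forms exactly when the points outside a small fixed neighborhood of $p$ contribute $o(1)$ to $S_2[w](p)$.
\end{enumerate}
\end{informal}

\begin{proof}[Proof (Sketch)]
Lemma~\ref{lem:main} gives $S_0[\phi]\approx m_0q\phi$ and $S_2[\phi]\approx m_2q\phi\,\Pi$ for deterministic $\phi$. The choice $\phi=1$ shows that $w\approx(m_0q)^{-\alpha}$. By monotonicity we may substitute this function for $w$ in \eqref{eq:ratio}, and a second use of the lemma gives $G_P\approx\Pi$ (Proposition~\ref{prop:gram}). Then \eqref{eq:minors} gives the finite-sample estimate (Theorem~\ref{thm:local}), from which both limits follow (Corollaries~\ref{cor:local} and~\ref{cor:global}). On a noncompact manifold we argue in the same way near $p$ and keep the other terms as a remainder (Theorem~\ref{thm:far}).
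\end{proof}

\section{Examples}

Two examples show what the noncompact condition means. Both are justified in Appendix~\ref{app:tails}.

\paragraph{Densities on $\R^d$} Take $\alpha=0$, $\rho=q^\beta$, the default profile and $\vartheta<2/(d+2)$. If $-2/(d+2)<\beta<0$, the local limit holds for every bounded $q$. If $\beta<-2/(d+2)$ and $q$ is the standard Gaussian, then $\tr G_P(p)\to\infty$ at every $p$. The reason is that samples in the tail have bandwidths large enough to reach $p$, and their long jumps dominate the second moment. For $d\ge3$ this covers the parameters $\alpha=0$, $\beta=-1/2$ suggested in \cite{npf}.

\paragraph{Bounded bandwidths} If $r$ is bounded, $\alpha\ge0$ and $h(0)>0$, the local limit holds for every $M$ and every $q$. Replacing $q^\beta$ by $(q+c)^\beta$, for any constant $c>0$, therefore repairs the estimator.

\section{Discussion}

\paragraph{Takeaway} The Gram field is easier to estimate than the Laplacian that defines it. Its leading term involves no cancellation. The parameters $\alpha$ and $\beta$ do not affect the limit because the same factor $q\phi$ appears in the numerator and denominator of \eqref{eq:ratio}.

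\paragraph{Limitations} As in \cite{npf}, the graph is fully connected, $d$ is known, and the accuracy \eqref{eq:rho} of the bandwidth is a hypothesis. We do not track how constants depend on $q$ or $p$. On noncompact manifolds with $\alpha>0$ and a profile other than the default, our conditions for convergence are only shown to be sufficient.

\appendix
\section*{Appendices}

\section{Consistency Theory}\label{app:compact}

This appendix proves the kernel estimate and deduces the compact case. The assumptions are those of Section~\ref{sec:setup}.

\paragraph{Notation} Constants $C,c>0$, and those implicit in $O(\cdot)$, may depend on all fixed data. They never depend on $n$, $\eps$, the sample, or the accuracy parameter $t$. A statement holds \emph{with high probability} if, for all $n$ and all $0<\eps\le t\le c$, it fails with probability at most
\begin{equation}\label{eq:whp}
Cn\exp\big(-c\,n\eps^{d/2}t^2\big).
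\end{equation}
We may assume $n\eps^{d/2}t^2\ge1$, since otherwise \eqref{eq:whp} exceeds $1$ for a suitable $C$. Bernstein's inequality \cite[Chapter~2]{blm} states that i.i.d.\ variables $Y_j\in[0,R]$ satisfy, for $\tau>0$,
\[
\mathbb P\Big(\Big|\sum_{j=1}^n(Y_j-\mathbb EY_j)\Big|\ge\tau\Big)\le2\exp\Big(-\frac{\tau^2}{2n\operatorname{Var}Y_1+2R\tau/3}\Big).
\]

\subsection{Convergence of Kernel Averages}

Here $M$ need not be compact.

\begin{lemma}[Kernel averages]\label{lem:main}
Let $A\subset M$ be compact and $p\in A$. Let $\phi:M\to[0,\infty)$ be bounded, Borel, compactly supported, and $C^2$ near $A$. With high probability, for all $x\in\{p\}\cup(P\cap A)$,
\[
S_0[\phi](x)=m_0\,q(x)\phi(x)+O(t),\qquad S_2[\phi](x)=m_2\,q(x)\phi(x)\,\Pi_x+O(t).
\]
\end{lemma}

\begin{proof}
By polarization, it suffices to test $S_2$ on finitely many vectors $\xi\in\R^D$. Fix one of them, fix $\ell\in\{0,2\}$, and write $\sigma=\sigma(x)$. We must show that
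\begin{equation}\label{eq:scalar}
\frac1{n\sigma^d}\sum_jY_j=m_\ell\,(q\phi)(x)\,|\Pi_x\xi|^\ell+O(t),\qquad
Y_j:=K(x,p_j)\,\phi(p_j)\Big\langle\xi,\frac{p_j-x}{\sigma}\Big\rangle^{\ell},
\end{equation}
where zeroth powers equal $1$.

\emph{Step 1: removing the random bandwidth.} The sum and the main term in \eqref{eq:scalar} are linear in $h$, so we may assume that $h$ is nonincreasing. By \eqref{eq:rho}, $K$ then lies between the two kernels with bandwidth $r$ and parameters $\eps_\pm=(1\pm C_0\eps)^2\eps$. Passing to either one changes $\sigma$ by a factor $1+O(\eps)$. All summands are nonnegative, so it suffices to prove \eqref{eq:scalar} for $\rho=r$.

For a fixed $x\in A$, the $Y_j$ are now i.i.d. As $r$ is bounded on compact sets,
\begin{equation}\label{eq:decay}
K(x,y)\le Ce^{-c|y-x|^2/\eps}\qquad\text{for }y\in\operatorname{supp}\phi.
\end{equation}
In particular $0\le Y_j\le C$.

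\emph{Step 2: the mean.} We choose coordinates in which the kernel is exactly radial. Near $x$, the manifold is a graph $y=x+v+g(v)$, with $v\in T_xM$, $g(v)\perp T_xM$, $g(0)=0$ and $Dg(0)=0$. Write $g(v)=Bv$, where $B=\int_0^1Dg(sv)\,ds$, and set
\[
u=\sqrt{r(x)/r(y)}\;(I+B^\top B)^{1/2}\,v\ \in T_xM.
\]
Then $|u|^2=|y-x|^2\,r(x)/r(y)$, so that $K(x,y)=h(|u|^2/\sigma^2)$. The map $v\mapsto u$ is $C^3$ and has derivative $I$ at $0$. The inverse function theorem gives a $C^3$ chart $y=\Phi(u)=x+u+O(|u|^2)$ on a ball $|u|<\delta$. Its volume factor $J$ is $C^2$, with $J(0)=1$. Since $A$ is compact and $M$ is embedded, $\delta$ and the derivative bounds can be taken uniform in $x\in A$, and the chart covers all $y\in M$ with $|y-x|<c$.

By \eqref{eq:decay}, points outside the chart contribute $O(e^{-c/\eps})$ to $\sigma^{-d}\,\mathbb EY_1$. Inside the chart, for $\delta$ small, Taylor's theorem gives
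\[
(q\phi)(\Phi(u))\,J(u)\,\langle\xi,\Phi(u)-x\rangle^\ell=(q\phi)(x)\,\langle\xi,u\rangle^\ell+Q(u)+O(|u|^{\ell+2}),
\]
where $Q$ is a homogeneous polynomial of odd degree $\ell+1$. It integrates to zero against the radial kernel. Substituting $u=\sigma z$ and using the decay of $h$ to extend the integral to all of $T_xM$, we obtain
\[
\sigma^{-d}\,\mathbb EY_1=(q\phi)(x)\int_{T_xM}h(|z|^2)\,\langle\xi,z\rangle^\ell\,dz+O(\sigma^2)
=m_\ell\,(q\phi)(x)\,|\Pi_x\xi|^\ell+O(\eps).
\]

\emph{Step 3: the fluctuation.} Since $0\le Y_1\le C$, we have $\operatorname{Var}Y_1\le C\,\mathbb EY_1\le C\sigma^d$. Bernstein's inequality with $\tau=n\sigma^dt$ proves \eqref{eq:scalar} at a fixed $x\in A$, with failure probability at most $2\exp(-cn\eps^{d/2}t^2)$. For $x=p_i\in A$, condition on $p_i$ and replace $Y_i$ by the summand of a fresh independent sample. This changes the left side of \eqref{eq:scalar} by at most $C/(n\sigma^d)=O(t)$, so the same bound applies. A union bound over the at most $n+1$ points $x$ finishes the proof.
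\end{proof}

\begin{remark}\label{rmk:frozen}
The replacement in Step 3 can be made for one more summand. The lemma therefore also holds conditionally on $p_i=p$, for a fixed index $i$. In the pointwise results below, $p$ may thus be a given point of $M$ or a given sample point.
\end{remark}

\subsection{Consistency of the Gram Field}

For the rest of this appendix, $M$ is compact and $p\in M$ is fixed.

\begin{proposition}\label{prop:gram}
With high probability, $G_P(x)=\Pi_x+O(t)$ for all $x\in\{p\}\cup P$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:main} with $A=M$ to the two functions $1$ and $\phi=(m_0q)^{-\alpha}$. Since $q$ is bounded below, the first application gives $w=(1+O(t))\phi$ uniformly on $P$. By monotonicity, $S_\ell[w]$ lies between $(1-Ct)S_\ell[\phi]$ and $(1+Ct)S_\ell[\phi]$ for $\ell=0,2$. The second application and \eqref{eq:ratio} now give
\[
G_P(x)=\frac{m_0}{m_2}\cdot\frac{m_2\,(q\phi)(x)\,\Pi_x+O(t)}{m_0\,(q\phi)(x)+O(t)}=\Pi_x+O(t).\qedhere
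\]
\end{proof}

\subsection{Local Consistency}

\begin{theorem}[Local Consistency Estimate]\label{thm:local}
Fix $k\ge1$. With high probability, for all $\omega,\eta\in\Omega^k(\R^D)$ and all $x\in\{p\}\cup P$,
\[
\big|\langle\omega,\eta\rangle_P(x)-\langle\iota^*\omega,\iota^*\eta\rangle_M(x)\big|\le C\,\|\omega(x)\|_{\ell^1}\|\eta(x)\|_{\ell^1}\,t.
\]
\end{theorem}

\begin{proof}
Insert Proposition~\ref{prop:gram} into \eqref{eq:minors}.
\end{proof}

The choice $t=\eps$ gives error $O(\eps)$ with failure probability $Cn\exp(-cn\eps^{2+d/2})$. This implies both parts of \cite[Theorem~8]{npf} for compact $M$. Indeed, the error there is the maximum of $\eps$ and two further terms, and the failure bound there contains the term $Cn\exp(-cn\eps^{4+d/2})$.

From now on, limits are taken along a sequence $\eps=\eps_n$ with
\begin{equation}\label{eq:scale}
\eps_n\to0,\qquad n\eps_n^{d/2}/\log n\to\infty.
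\end{equation}
This holds for $\eps_n=n^{-\vartheta}$ whenever $0<\vartheta<2/d$.

\begin{corollary}[Local Continuum Limit]\label{cor:local}
Almost surely,
\[
\max_{x\in\{p\}\cup P}\big|\langle\omega,\eta\rangle_P(x)-\langle\iota^*\omega,\iota^*\eta\rangle_M(x)\big|
=O\Big(\eps_n+\sqrt{\log n/(n\eps_n^{d/2})}\Big)\longrightarrow0.
\]
\end{corollary}

\begin{proof}
Take $t=t_n:=\eps_n+C_1\sqrt{\log n/(n\eps_n^{d/2})}$. For large $C_1$, the bound \eqref{eq:whp} is $O(n^{-2})$, and Borel--Cantelli applies.
\end{proof}

\subsection{Global Consistency}

\begin{corollary}[Global Continuum Limit]\label{cor:global}
Put $F=\langle\iota^*\omega,\iota^*\eta\rangle_M$. Let $\hat q$ be $q$ itself, or any estimate with $\max_P|\hat q/q-1|\to0$ almost surely. Then, almost surely,
\[
\langle\!\langle\omega,\eta\rangle\!\rangle_P\longrightarrow
\begin{cases}
\int_MF\,q\,dV&\text{if }\mu(p_i)=1/n,\\[2pt]
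\int_MF\,dV&\text{if }\mu(p_i)=1/(n\hat q(p_i)).
\end{cases}
\]
\end{corollary}

\begin{proof}
The functions $F$ and $1/q$ are bounded. By Corollary~\ref{cor:local}, the two sums therefore differ by $o(1)$ from $\frac1n\sum_iF(p_i)$ and $\frac1n\sum_iF(p_i)/q(p_i)$. Apply the strong law of large numbers.
\end{proof}

\begin{remark}[Rougher profiles]\label{rmk:profile}
Only exponential decay of $h$ is mentioned in \cite{npf}. If $\rho=r$, Step 1 is unnecessary, and all of the above holds for any Borel profile with $0\le h(u)\le Ce^{-cu}$ and $m_0>0$.

Under \eqref{eq:rho}, the limits still hold, without a rate, if such a profile is continuous almost everywhere. Indeed, upper and lower step functions, with an exponential tail added to the upper one, squeeze it between profiles of our class with arbitrarily close moments. Lemma~\ref{lem:main} then holds almost surely with error $o(1)$, which is all that the limits use.

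Some regularity is necessary. If the default profile is set to zero at the positive rationals, then arbitrarily small changes of $\rho(p_2),\dots,\rho(p_n)$ delete every edge from $p_1$ to another point, giving $G_P(p_1)=0$.
\end{remark}

\section{Noncompact Manifolds}\label{app:noncompact}

This appendix determines when the pointwise statement holds on an arbitrary $M$. We take $\alpha\ge0$, which covers the construction of \cite{npf}, and $h(0)>0$, so that $w$ is finite at every sample point.

\subsection{The Far-Field Moment}

Fix $p\in M$ and relatively compact open neighborhoods $U,V$ of $p$ in $M$ with $\overline U\subset V$. Since $M$ is embedded, the Euclidean distances from $p$ to $M\setminus U$ and from $\overline U$ to $M\setminus V$ are positive. Put $\kappa=1/(2d+4)$. By continuity of $r$ and \eqref{eq:rho}, we may take $U$ so small that, for small $\eps$,
\begin{equation}\label{eq:U}
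\frac{|x-y|^2}{\rho(x)}\ge(1-\kappa)\frac{|p-y|^2}{\rho(p)}\qquad\text{for }x\in P\cap U,\ y\in M\setminus V.
\end{equation}
Define
\[
\lambda=\tr S_2[w\one_{M\setminus U}](p),\qquad
\nu=\max_{x\in P\cap U}S_0[\one_{M\setminus V}](x),\qquad
\err=\|G_P(p)-\Pi_p\|,
\]
with $\nu=0$ if $P\cap U$ is empty. The \emph{far-field moment} $\lambda$ is the second moment carried by long jumps, as in Lindeberg's condition. The quantity $\nu$ measures the effect of distant points on the degrees near $p$. For the default profile $K\le1$, so $S_0[1]\le\sigma^{-d}$ and
\begin{equation}\label{eq:heavy}
\sigma(y)\ge1\quad\Longrightarrow\quad w(y)\ge1.
\end{equation}

\begin{theorem}[Pointwise Consistency Estimate]\label{thm:far}
With high probability, the following hold.
\begin{enumerate}
\item $\tr G_P(p)\ge c\lambda/(1+\eps\lambda)$.
\item If $\lambda+\nu\le1$, then $\err\le C(t+\lambda+\nu)$.
\item Suppose that $h$ is the default profile or that $\alpha=0$. If $\min(\lambda,\err)\le1$, then
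\[
c\lambda-Ct\le\err\le C(\lambda+t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} to $\one_V$ with $A=\overline U$, and to $\phi=(m_0q)^{-\alpha}\one_U$ with $A=\{p\}$. The first application gives
\begin{equation}\label{eq:degree}
m_0q-Ct\le S_0[1]\le m_0q+Ct+\nu\qquad\text{on }P\cap U.
\end{equation}
Hence $w\le C\phi$ there, and the second application gives $S_0[w\one_U](p)\le C$. Since $|y-p|\ge c$ outside $U$,
\begin{equation}\label{eq:mass}
S_0[w\one_{M\setminus U}](p)\le C\eps\lambda.
\end{equation}
Part 1 now follows from \eqref{eq:ratio}.

Suppose that $\lambda$ and $\nu$ are bounded by a constant. By \eqref{eq:degree}, $w=(1+O(t+\nu))\phi$ and $w\ge c\phi$ on $P\cap U$. Together with \eqref{eq:mass}, this gives $c\le S_0[w](p)\le C$. The computation of Proposition~\ref{prop:gram} then yields
\[
G_P(p)=\Pi_p+\frac{m_0}{m_2}\,\frac{S_2[w\one_{M\setminus U}](p)}{S_0[w](p)}+O(t+\nu).
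\]
The middle term is positive semidefinite, and its trace is comparable to $\lambda$. Therefore
\begin{equation}\label{eq:two}
c\lambda-C(t+\nu)\le\err\le C(\lambda+t+\nu),
\end{equation}
which proves Part 2.

In Part 3 we have $\lambda\le C$, either by hypothesis or by Part 1. If $\alpha=0$, then $w=1$, and the argument above gives \eqref{eq:two} without $\nu$. For the default profile it suffices to prove $\nu\le C(\eps+\sqrt\eps\,\lambda)$, since \eqref{eq:two} then applies and absorbs $\nu$. Let $x\in P\cap U$ and $y\in P\setminus V$. By \eqref{eq:U}, $K(x,y)\le K(p,y)^{1-\kappa}$. There are two cases.
\begin{itemize}
\item If $K(p,y)\le\eps^{d+2}$, then $K(x,y)\le\eps^{d+3/2}$. Such points contribute $O(\eps)$ to $\nu$.
\item Otherwise $K(x,y)\le\eps^{-1/2}K(p,y)$. Moreover, $|y-p|\ge c$ forces $\sigma(y)\ge c/(\sqrt\eps\log(1/\eps))\ge1$, so $w(y)\ge1$ by \eqref{eq:heavy}. By \eqref{eq:mass}, such points contribute $O(\sqrt\eps\,\lambda)$.\qedhere
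\end{itemize}
\end{proof}

Take $t=\eps$ in Part 3 and use \eqref{eq:minors}. This shows that the pointwise error bound of \cite[Theorem~8]{npf}, in the range where it is small, holds for all forms exactly when $\lambda$ obeys the same bound.

\begin{corollary}[Pointwise Continuum Limit]\label{cor:iff}
Assume \eqref{eq:scale}, and let $h$ be the default profile or let $\alpha=0$. Almost surely, $\langle\omega,\eta\rangle_P(p)\to\langle\iota^*\omega,\iota^*\eta\rangle_M(p)$ for all $k$ and all $\omega,\eta\in\Omega^k(\R^D)$ if and only if $\lambda\to0$.
\end{corollary}

\begin{proof}
Convergence for all forms is equivalent to $\err\to0$. One direction is \eqref{eq:minors}, and the other follows by taking $\omega=dx^a$ and $\eta=dx^b$. By Borel--Cantelli, Theorem~\ref{thm:far} holds with $t=t_n\to0$ for all large $n$. Apply Part 3.
\end{proof}

\subsection{Tail Conditions}\label{app:tails}

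The next criterion can be checked directly from $q$ and $r$, and is not restricted to the default profile.

\begin{corollary}\label{cor:moment}
Let $\eps_n=n^{-\vartheta}$ with $0<\vartheta<2/d$. Suppose that, for some $s>1+d/2+\alpha/\vartheta$, the function
\[
W(y)=\big(1+r(y)^{d\alpha}\big)\,r(y)^s\,(1+|y|)^{2-2s}
\]
is integrable against $q\,dV$. Then the local limit holds almost surely at each $p\in M$. If $s\ge2+d/2+\alpha/\vartheta$, it holds at the rate of Corollary~\ref{cor:local}.
\end{corollary}

\begin{proof}
For $y\in P$, the diagonal term gives $S_0[1](y)\ge h(0)/(n\sigma(y)^d)$, so $w(y)\le Cn^\alpha r(y)^{d\alpha}$. Every pair $(x,y)$ occurring in $\lambda$ or $\nu$ satisfies $c(1+|y|)\le|x-y|\le C(1+|y|)$. Since $h(u)\le Cu^{-s}$, such a pair has $K(x,y)\le C\eps^sr(y)^s(1+|y|)^{-2s}$. Thus
\[
\lambda+\nu\le C\,\eps^{\,s-1-d/2-\alpha/\vartheta}\cdot\frac1n\sum_jW(p_j).
\]
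The average is almost surely bounded, by the strong law. Apply Part 2 of Theorem~\ref{thm:far} with $t=t_n$, followed by \eqref{eq:minors}.
\end{proof}

If $r$ is bounded, then $W$ is bounded for every $s\ge1$. If $M=\R^d$, $\alpha=0$, $q$ is bounded and $r=q^\beta$ with $-2/(d+2)<\beta<0$, take $s=1/|\beta|>1+d/2$. Then $Wq=2(1+|y|)^{2-2s}$, which is integrable. The threshold $-2/(d+2)$ cannot be lowered.

\begin{proposition}[Failure of the unconditional statement]\label{prop:gauss}
Let $q$ be the standard Gaussian density on $M=\R^d$. Take the default profile, $\alpha\ge0$, and $\rho=r=q^\beta$ with $\beta<-2/(d+2)$. Let $\eps_n=n^{-\vartheta}$ with $0<\vartheta<2/(d+2)$. Then, for each $p$, $\tr G_P(p)\to\infty$ almost surely.
\end{proposition}

\begin{proof}
Choose $\gamma$ with $1/|\beta|<\gamma<1+d/2$, and let $T=\{y:|y|^2\ge2\gamma\log(1/\eps)\}$. The Gaussian measure of $T$ is $\eps^{\gamma+o(1)}$. Since $\vartheta\gamma<1$, the expected number of samples in $T$ grows like a positive power of $n$. By Bernstein's inequality and Borel--Cantelli, $T$ eventually contains at least half that number.

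For large $n$, every $y\in T$ lies outside $U$ and satisfies
\[
\eps\,r(y)\ge e^{(|\beta|-1/\gamma)|y|^2/2}\ge|y-p|^2\ge1.
\]
Hence $K(p,y)\ge e^{-1/(4r(p))}$, and $w(y)\ge1$ by \eqref{eq:heavy}. Summing over $P\cap T$ gives $\lambda\ge\eps^{\gamma-1-d/2+o(1)}\to\infty$. Part 1 of Theorem~\ref{thm:far}, with $t=t_n$, now gives $\tr G_P(p)\ge c\min(\lambda,1/\eps)\to\infty$.
\end{proof}

This density is smooth and bounded and has all moments, so it meets the hypotheses of \cite{npf}. Yet $\sum_a\langle dx^a,dx^a\rangle_P(p)$ diverges instead of tending to $d$, throughout the range $\vartheta<2/(d+8)$ used there. By Remark~\ref{rmk:frozen}, the same happens at a sample point. The error is inherited from the noncompact case of \cite[Corollary~1]{bh}, which the example also contradicts, since $Lf(p)=2\tr G_P(p)$ for $f(y)=|y-p|^2$.

\end{document}
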